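\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\codim}{codim}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Wt}{\widetilde W}
\newcommand{\Wh}{\widehat W}

\title{BDDC preconditioners for the cardiac cell-by-cell model with condition number arbitrarily close to one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Balancing Domain Decomposition by Constraints (BDDC) for composite Discontinuous Galerkin discretizations of the cardiac cell-by-cell model in dimension $d=2,3$. The scaling is defined by energy projections on patches of size $\mathcal O(H)$, and the primal constraints by local eigenvalue problems. With $\mathcal O(k)$ constraints per patch and $k$ above a fixed threshold, we prove that the condition number is at most $1+C\exp(-c\,k^{1/(d-1)})$. The constants do not depend on the mesh size, the time step, the number of cells, the conductivities or the membrane capacitances. The subdomains need not be shape regular. We assume that they consist of uniformly bi-Lipschitz images of convex sets, boundedly many in each ball of radius $H$, which admits arbitrarily thin extracellular clefts. The finite elements are shape regular and of diameter at most $H/4$. Across each membrane the meshes either match, or have comparable sizes and satisfy a condition of the type $h=\mathcal O(\tau)$. An example shows that no scaling of range $\mathcal O(H)$ achieves a better exponent than $1/(d-1)$.
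\end{abstract}

\section{Introduction}

The aim of this paper is to determine how close to one the condition number of a BDDC preconditioner \cite{dohrmann} for the cardiac cell-by-cell model can be brought with a given number of primal constraints. This model, also called the EMI model \cite{tveito}, resolves the individual myocytes and the space between them. Its potential jumps across the cell membranes. It is therefore discretized by composite Discontinuous Galerkin (DG) methods, which are conforming inside each cell, and every time step requires the solution of a large linear system.

BDDC for this system was introduced by Huynh, Chegini, Pavarino, Weiser and Scacchi \cite{huynh}, who built on the dual-primal spaces of Dryja, Galvis and Sarkis \cite{dgs13,dgs15}. In two dimensions, with vertex constraints and $\rho$-scaling, their main estimate \cite[Lemma 4]{huynh} for the projection operator $P_D$ is
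\begin{equation}\label{eq:old}
|P_Du|_{S'}^2\le C\Big(1+\frac{2\sigma_M\tau}{C_mh}\Big)\Big(1+\log\frac Hh\Big)^2|u|_{S'}^2 .
\end{equation}
Here $H$ and $h$ are the subdomain and mesh sizes, $\tau$ is the time step, $\sigma_M$ the largest conductivity and $C_m$ the membrane capacitance. For three dimensions, the preprint \cite[Lemma 7]{goebel} states \eqref{eq:old} without the first factor, again for the $\rho$-scaling. Proposition~\ref{prop:rho} below shows that the constant there cannot be independent of the parameters. For a mixed discretization, Chu, Kuchta, Pavarino and Zampini \cite{chu} recently proved a bound $C(1+\log(H/h))^2$ that is uniform in the time step and in the conductivity jumps. All of these BDDC bounds grow with $H/h$, and all assume shape-regular subdomains. Overlapping Schwarz and algebraic multigrid methods for the model are analyzed in \cite{gdsw,budisa}.

We keep the local spaces and matrices of \cite{huynh} and change the scaling and the primal space. Our main result, Theorem~\ref{thm:main}, replaces \eqref{eq:old} by
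\begin{equation}\label{eq:new}
|P_Du|_{S'}^2\le\Big(1+C\,e^{-c\,k^{1/(d-1)}}\Big)|u|_{S'}^2,\qquad k\ge k_0,\quad d=2,3,
\end{equation}
with $\mathcal O(k)$ primal constraints per patch of size $\mathcal O(H)$. The same number bounds the condition number. Hence $\mathcal O(\log^{d-1}(1/\varepsilon))$ constraints per patch suffice for a single application of the preconditioner to solve the interface system with relative energy error $\varepsilon$, whatever the mesh size, the time step and the coefficients.

The geometric hypothesis of the theorem bounds the number of deformed convex pieces in a ball of radius $H$, but not their aspect ratios. It thus covers thin extracellular clefts. The meshes must be shape regular with $h\le H/4$, and may be locally refined. On nonmatching membranes we require comparable element sizes and a version of the condition $h=\mathcal O(\tau)$ assumed in \cite{huynh}. Theorem~\ref{thm:lower} shows that the exponent in \eqref{eq:new} is optimal among all primal spaces and all scalings of range $\mathcal O(H)$. The price of \eqref{eq:new} is an eigenvalue problem per patch in the setup, and patch solves in place of a diagonal scaling in each iteration.

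Several ideas come from earlier work. Scalings defined by energy minimization on a single edge or face are known as deluxe scalings; see \cite{dgs15} for the DG case. Primal constraints chosen by eigenvalue problems go back to \cite{ms-adaptive}; see also \cite{pd}. The combination of a partition of unity with optimal spaces of locally harmonic functions is due to Babu\v ska and Lipton \cite{bl}. It was developed into a general theory, with exponent $1/d$, in \cite{ma}, and into a rapidly convergent restricted Schwarz method in \cite{sms}. Our scaling is modeled on the adjoint of the local part of that method. To reach the exponent $1/(d-1)$ we combine Widman's hole-filling \cite{widman} with a determinant argument adapted from Li and Wang \cite{liwang}. What is new here is the BDDC construction, its analysis uniformly in the membrane coupling and the geometry, and the matching lower bound.

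Section~\ref{sec:model} describes the model and our assumptions, and Section~\ref{sec:bddc} defines the preconditioner. The bound \eqref{eq:new} is proved in Section~\ref{sec:bound} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:concl} contains closing comments.

\section{The cell-by-cell model}\label{sec:model}

Let the polytopal domain $\Omega\subset\R^d$, $d\in\{2,3\}$, be partitioned into connected polytopal subdomains $\Omega_0,\dots,\Omega_N$, $N\ge1$. Let $\Gamma_{ij}$ be the closure of the $(d-1)$-dimensional part of $\partial\Omega_i\cap\partial\Omega_j$, and let $\Gamma_i=\bigcup_{j\ne i}\Gamma_{ij}$.

In \cite{huynh}, $\Omega_0$ is the extracellular space, the other subdomains are the cells, and every nonempty $\Gamma_{ij}$ is a \emph{membrane}. We also allow the extracellular space or a cell to be cut into several subdomains. The interfaces so created are called \emph{artificial}, and potential and current are continuous across them. Let $\mathcal M_i$ be the set of indices $j$ for which $\Gamma_{ij}$ is a membrane. The potentials satisfy
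\[
\begin{cases}
-\dive(\sigma_i\nabla u_i)=0&\text{in }\Omega_i,\\
-n_i^T\sigma_i\nabla u_i=C_{ij}\,\partial_t(u_i-u_j)+F_{ij}&\text{on }\Gamma_{ij},\ j\in\mathcal M_i,\\
n_i^T\sigma_i\nabla u_i=0&\text{on }\partial\Omega_i\cap\partial\Omega .
\end{cases}
\]
The conductivities $\sigma_i$ and the capacitances $C_{ij}=C_{ji}$ are arbitrary positive constants, and $F_{ij}=-F_{ji}$ is the ionic or gap junction current.

\subsection{Weak formulation and time discretization}

We treat $F_{ij}$ explicitly and the other terms implicitly, with step $\tau>0$. At each step we must solve $d_h(u,\phi)=f(\phi)$ for all test functions $\phi$, where
\[
d_h(u,\phi)=\sum_{i=0}^N\Big\{\tau\sigma_i\int_{\Omega_i}\nabla u_i\cdot\nabla\phi_i\,dx+\frac12\sum_{j\in\mathcal M_i}C_{ij}\int_{\Gamma_{ij}}(u_i-u_j)(\phi_i-\phi_j)\,ds\Big\}.
\]
The functional $f$ depends on the previous step and vanishes on the constants, which form the kernel of $d_h$.

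\subsection{Space discretization}

Each $\Omega_i$ carries a conforming, shape-regular simplicial mesh, not necessarily quasi-uniform. Each $\Gamma_{ij}$ is a union of element faces of both adjacent meshes, and the meshes match on artificial interfaces. Elements $T$ and their faces $e$ are closed sets, of diameters $h_T$ and $h_e$, and $h=\max_Th_T$. Let $V_i$ be the space of continuous piecewise linear functions on $\overline\Omega_i$. The discrete problem is posed in
\[
V=\Big\{v\in\prod_{i=0}^NV_i:\ v_i=v_j\text{ on every artificial }\Gamma_{ij}\Big\}.
\]

We fix a length $H\ge4h$. The a priori estimate uses two assumptions, with constants $\Lambda,n_*\ge1$.
\begin{itemize}
\item[(A1)] Up to a null set, each $\Omega_i$ is a disjoint union of finitely many \emph{pieces} $\Phi(U)$, where $U$ is open and convex and $\Phi$ is a $\Lambda$-bi-Lipschitz map of $\R^d$ onto itself. Both $U$ and $\Phi$ depend on the piece. Every ball of radius $H$ meets at most $n_*$ pieces in total.
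\item[(A2)] On each membrane $\Gamma_{ij}$, one of the following holds:
\begin{itemize}
\item[(a)] the two meshes match;
\item[(b)] overlapping faces of the two meshes have diameters within a factor $\Lambda$ of each other, and $C_{ij}h_e\le\Lambda\tau\min\{\sigma_i,\sigma_j\}$ for all faces $e\subset\Gamma_{ij}$.
\end{itemize}
\end{itemize}
Assumption (A1) holds if the subdomains are unions of any number of elements of a shape-regular, quasi-uniform coarse mesh of size $H$. It also holds, with $\Lambda=1$ and $n_*$ depending only on $d$, for a Cartesian array of brick-shaped cells with sides at least $H$, separated by extracellular clefts of arbitrarily small width.

The notation $a\lesssim b$ means $a\le Cb$, with $C$ depending only on $d$, $\Lambda$, $n_*$ and the shape regularity of the finite elements.

\section{BDDC, spaces, scaling}\label{sec:bddc}

\subsection{Non-overlapping dual-primal spaces}

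As in \cite{dgs13,huynh}, each subdomain stores a copy of the traces of its neighbors across membranes:
\[
W_i=V_i\times\prod_{j\in\mathcal M_i}V_j|_{\Gamma_{ij}},\qquad u_i=\big(u_{i,i},\{u_{i,j}\}_{j\in\mathcal M_i}\big),\qquad W=\prod_{i=0}^NW_i .
\]
For $u,v\in W$ and a Borel set $\omega\subset\R^d$, define
\begin{align*}
\ip uv_\omega=\sum_{i=0}^N\Big\{&\tau\sigma_i\int_{\omega\cap\Omega_i}\nabla u_{i,i}\cdot\nabla v_{i,i}\,dx\\
&+\frac12\sum_{j\in\mathcal M_i}C_{ij}\int_{\omega\cap\Gamma_{ij}}(u_{i,i}-u_{i,j})(v_{i,i}-v_{i,j})\,ds\Big\},
\end{align*}
and
\[
|u|_\omega^2=\ip uu_\omega,\qquad \|u\|_\omega^2=\sum_{i=0}^N\tau\sigma_i\|u_{i,i}\|^2_{L^2(\omega\cap\Omega_i)} .
\]
The subscript is omitted for $\omega=\R^d$. We regard $V$ as a subspace of $W$ by setting $v_{i,i}=v_i$ and $v_{i,j}=v_j|_{\Gamma_{ij}}$. On $V$, the form $\ip\cdot\cdot$ coincides with $d_h$.

The \emph{interior functions} are the $v\in V$ with $v_i=0$ on $\Gamma_i$ for all $i$. Their orthogonal complement $W(\Gamma')\subset W$ consists of the discrete harmonic functions, which are determined by their interface values. On this space $|u|$ is the seminorm $|u|_{S'}$ of the unassembled Schur complement $S'$. The assembled interface space is $\Wh=V\cap W(\Gamma')$.

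A set of primal constraints defines a space $\Wt$ with $\Wh\subset\Wt\subset W(\Gamma')$. We always assume that the only functions of zero energy in $\Wt$ are the global constants, and we factor these out of $\Wt$ and $\Wh$. A \emph{scaling} is a linear projection $E_D$ of $\Wt$ onto $\Wh$, and $P_D=I-E_D$.

Every nodal unknown of $W$ is a copy of a nodal unknown of $V$. For each unknown of $V$ we select a \emph{master} copy, namely its value in $u_{j,j}$ for the smallest possible $j$. If there are no artificial interfaces, only one $j$ is possible. Let $Ou\in V$ be the function given by the master values of $u$. Then
\begin{equation}\label{eq:split}
u-Ou=\sum_{i,j}m^{ij}(u),
\end{equation}
where $m^{ij}(u)\in W$ retains the entries of $u-Ou$ that lie in $W_i$ and have their master in $W_j$. The functions $m^{ij}(u)$ depend only on the interface values of $u$, and they vanish for $u\in V$.

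\subsection{Scaling and primal constraints}

For $z\in H\mathbb Z^d$, define the open boxes
\[
B_z(t)=\{x:|x-z|_\infty<t\},\qquad B_z=B_z(3H/2),\qquad B_z^+=B_z(2H).
\]
The boxes $B_z^+$ are the \emph{patches}, and each point lies in at most $4^d$ of them. Let $V_z$ be the space of functions in $V$ whose components are all supported in $B_z^+$. Let $Q_z:W\to V_z$ be the energy projection,
\[
\ip{Q_zu}v=\ip uv\qquad\forall v\in V_z .
\]
If $V_z$ contains the constants, $Q_zu$ is defined up to a constant, which plays no role below.

Let $\theta_z$ be the multilinear hat functions of the lattice $H\mathbb Z^d$, and let $\Theta_z:W\to W$ multiply each nodal value by the value of $\theta_z$ at that node. Then $\sum_z\Theta_z=I$. Since $h\le H/4$, the function $\Theta_zu$ is supported in $B_z(5H/4)$, and so $\Theta_zV\subset V_z$.

\paragraph{Scaling.} We set
\begin{equation}\label{eq:E}
Eu=\sum_zQ_z\Theta_zu=Ou+\sum_zQ_z\Theta_z(u-Ou),
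\end{equation}
and let $E_Du\in\Wh$ be the discrete harmonic function with the interface values of $Eu$. The second expression shows that $E_D$ is a scaling, and that only patches meeting the interface require a solve.

\paragraph{Primal constraints.} The functions that are discrete harmonic in a whole patch, membranes included, form the space
\[
\mathcal H_z=\{\phi\in V:\ \ip\phi v=0\ \ \forall v\in V_z\}.
\]
We identify two of them if their difference has zero energy in $B_z^+$, so that $|\cdot|_{B_z^+}$ is a Hilbert norm on $\mathcal H_z$. This identification does not increase the codimension of any subspace. Define
\begin{align}
|\phi|_{z,*}&=\sup\big\{\ip{\Theta_zu}\phi:\ u\in W,\ |u|_{B_z^+}\le1\big\}\in[0,\infty],\notag\\
\epsilon_{z,k}&=\min_{Y\subset\mathcal H_z,\ \codim Y\le k}\ \sup\big\{|\phi|_{z,*}:\ \phi\in Y,\ |\phi|_{B_z^+}\le1\big\}.\label{eq:eps}
\end{align}
The quantity $|\phi|_{z,*}$ is finite exactly when $\ip{\Theta_zu}\phi=0$ for all $u$ with $|u|_{B_z^+}=0$. On the subspace of such $\phi$ its square is a quadratic form, which is evaluated by a local Neumann solve. By the Courant--Fischer theorem, if $\epsilon_{z,k}<\infty$, a minimizer $Y_z$ in \eqref{eq:eps} is obtained from this subspace by discarding the leading eigenvectors of the pencil $(|\cdot|_{z,*}^2,|\cdot|_{B_z^+}^2)$. Only elements that meet $B_z^+$ enter this computation.

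Let $\mathcal P_z$ be the orthogonal complement of $Y_z$ in $\mathcal H_z$, so that $\dim\mathcal P_z\le k$. We define $\Wt_k$ as the space of all $u\in W(\Gamma')$ with
\begin{equation}\label{eq:constraints}
\ip{\Theta_zm^{ij}(u)}\psi=0\qquad\text{for all }z,i,j\text{ and all }\psi\in\mathcal P_z,
\end{equation}
for which, in addition, $u_{j,j}$ has the same mean on $\Gamma_{ij}$ as $u_{i,j}$ on each membrane, and as $u_{i,i}$ on each artificial interface. These mean constraints ensure that only the constants have zero energy in $\Wt_k$.

Each condition in \eqref{eq:constraints} equates a weighted sum of interface values in $W_i$ with the same sum in $W_j$. It is therefore a primal constraint of the usual kind. In the absence of artificial interfaces it reads
\[
\int_{\Gamma_{ij}}I^j\big(\theta_z(u_{i,j}-u_{j,j})\big)\,(\psi_j-\psi_i)\,ds=0,
\]
where $I^j$ is nodal interpolation on the mesh of $\Omega_j$. Under (A1), a patch meets a bounded number of subdomains. Hence there are $\mathcal O(k)$ constraints per patch, and $\mathcal O(k)$ per subdomain of diameter $\mathcal O(H)$.

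\subsection{BDDC preconditioner}

Let $\widetilde S$ and $\widehat S$ be the operators defined by $\ip\cdot\cdot$ on $\Wt$ and $\Wh$. The BDDC preconditioner for the interface operator $\widehat S$ is
\[
M^{-1}=E_D\widetilde S^{-1}E_D^T,
\]
where $\widetilde S^{-1}$ is applied through constrained subdomain solves and one coarse solve \cite{dohrmann}. We write $\lambda_{\min}$, $\lambda_{\max}$ and $\kappa$ for the extreme eigenvalues and the condition number of $M^{-1}\widehat S$. The following lemma restates the standard algebraic theory \cite{ms-min} in the form that we need.

\begin{lemma}\label{lem:spectrum}
For any primal space and any scaling, let
\[
\gamma=\sup\big\{\ip{P_Du}\phi:\ u\in\Wt,\ \phi\in V,\ |u|\le1,\ |\phi|\le1\big\}.
\]
Then $\lambda_{\min}\ge1$, $\lambda_{\max}=\|E_D\|^2=1+\gamma^2$, and $|P_Du|^2\le(1+\gamma^2)|u|^2$ for all $u\in\Wt$. If $\dim\Wt<2\dim\Wh$, then $\lambda_{\min}=1$. In the definition of $\gamma$ it suffices to take $\phi\in\Wh$.
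\end{lemma}

\begin{proof}
The last assertion holds because $P_Du$ is orthogonal to the interior functions. Split $u=\widehat u+u^\perp$ according to $\Wt=\Wh\oplus\Wh^\perp$, and let $G$ be the restriction of $E_D$ to $\Wh^\perp$. Then
\[
E_Du=\widehat u+Gu^\perp,\qquad P_Du=u^\perp-Gu^\perp .
\]
Hence $\gamma=\|G\|$ and $|P_Du|^2=|u^\perp|^2+|Gu^\perp|^2\le(1+\gamma^2)|u|^2$. With adjoints taken in the energy inner product, $M^{-1}\widehat S=E_DE_D^*=I+GG^*$ on $\Wh$. Finally, $G^*$ has a nontrivial kernel if $\dim\Wh^\perp<\dim\Wh$.
\end{proof}

\subsection{Technical results}

\begin{lemma}\label{lem:interp}
Let $\chi:\R^d\to[0,1]$ have Lipschitz constant $\lesssim\eta^{-1}$. Let $v$ be linear on an element $T$ with face $e$, and let $I^h$ denote nodal interpolation on $T$. Then
\begin{align}
|I^h(\chi v)|^2_{H^1(T)}&\lesssim|v|^2_{H^1(T)}+\eta^{-2}\|v\|^2_{L^2(T)},\label{eq:i1}\\
\|I^h(\chi v)\|^2_{L^2(e)}&\lesssim\|v\|^2_{L^2(e)},\label{eq:i2}\\
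\|I^h(\chi v)-\chi v\|^2_{L^2(e)}&\lesssim h_e^2\eta^{-2}\|v\|^2_{L^2(e)}\lesssim h_e\eta^{-2}\|v\|^2_{L^2(T)}.\label{eq:i3}
\end{align}
\end{lemma}

\begin{proof}
The squared $L^2$ norm of a linear function on a simplex is equivalent to the measure of the simplex times the sum of the squared vertex values. This gives \eqref{eq:i2} and the last inequality in \eqref{eq:i3}. Now write $\chi=\chi(x_0)+\tilde\chi$, with $x_0\in e$ and $|\tilde\chi|\lesssim h_T/\eta$ on $T$. On both $T$ and $e$, the $L^2$ norms of $\tilde\chi v$ and $I^h(\tilde\chi v)$ are $\lesssim h_T/\eta$ times that of $v$. This proves \eqref{eq:i3} and, by an inverse inequality, \eqref{eq:i1}.
\end{proof}

The next lemma is the only place where the shape of the subdomains enters. It uses the Payne--Weinberger inequality \cite{pw,bebendorf}: if $K$ is a bounded convex domain and $f\in H^1(K)$ has zero mean, then $\|f\|_{L^2(K)}\le\pi^{-1}\operatorname{diam}(K)\,|f|_{H^1(K)}$.

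\begin{lemma}\label{lem:poincare}
Assume (A1). Let $\omega\subset B_z^+$ be a Borel set, let $0<\eta\le H$, and let $\omega^\eta$ be the open $\eta$-neighborhood of $\omega$. There is a subspace of $W$ of codimension $\lesssim\eta^{-d}\operatorname{vol}(\omega^\eta)$ on which
\[
\|u\|_\omega\lesssim\eta\,|u|_{\omega^\eta}.
\]
\end{lemma}

\begin{proof}
A bounded number of pieces meet $\omega$. Let $\Phi(U)\subset\Omega_i$ be one of them. Tile $\R^d$ by cubes $K$ of diameter $\eta/(2\Lambda)$, and retain those for which $\Phi(K\cap U)$ meets $\omega$. For the retained cubes, the sets $\Phi(K)$ lie in $\omega^\eta$, do not overlap, and have volume $\gtrsim\eta^d$. Their number is thus $\lesssim\eta^{-d}\operatorname{vol}(\omega^\eta)$.

Require $u_{i,i}\circ\Phi$ to have zero mean on each of the convex sets $K\cap U$. The Payne--Weinberger inequality and a change of variables give
\[
\|u_{i,i}\|^2_{L^2(\Phi(K\cap U))}\lesssim\eta^2|u_{i,i}|^2_{H^1(\Phi(K\cap U))}.
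\]
Multiply by $\tau\sigma_i$ and sum over the cubes and the pieces.
\end{proof}

Suppose that each of $L$ successive estimates holds outside $p$ exceptional directions. Intersecting the subspaces costs $Lp$ directions. The following lemma, a discrete form of the argument in \cite{liwang}, shows that $2p$ directions suffice for half of the decay.

\begin{lemma}\label{lem:det}
Let $0\le q_0\le q_1\le\dots\le q_L$ be quadratic forms on a finite-dimensional space, let $0<\vartheta<1$, and let $p\ge1$ be an integer. Suppose that for each $l=1,\dots,L$ we have $q_{l-1}\le\vartheta q_l$ on some subspace of codimension at most $p$. Then $q_0\le\vartheta^{L/2}q_L$ on a subspace of codimension less than $2p$.
\end{lemma}

\begin{proof}
Otherwise $q_0-\vartheta^{L/2}q_L$ is positive definite on a subspace $X$ of dimension $2p$. All the forms $q_l$ are then positive definite on $X$. In a fixed basis of $X$,
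\[
\det q_0>\vartheta^{pL}\det q_L .
\]
On the other hand, $q_{l-1}\le\vartheta q_l$ on a subspace of $X$ of dimension at least $p$. By the Courant--Fischer theorem, at least $p$ eigenvalues of the pencil $(q_{l-1},q_l)$ on $X$ are at most $\vartheta$, and the others are at most one. Thus $\det q_{l-1}\le\vartheta^p\det q_l$. The product of these $L$ inequalities gives a contradiction.
\end{proof}

\section{Bound for the projection operator}\label{sec:bound}

\begin{theorem}\label{thm:main}
Let $d\in\{2,3\}$ and $h\le H/4$, and assume (A1) and (A2). There are positive constants $k_0$, $c$ and $C$, depending only on $d$, $\Lambda$, $n_*$ and the shape regularity of the finite elements, with the following property. For every integer $k\ge k_0$, the scaling \eqref{eq:E} satisfies
\[
|P_Du|_{S'}^2\le\Big(1+C\,e^{-c\,k^{1/(d-1)}}\Big)|u|_{S'}^2\qquad\forall u\in\Wt_k,
\]
and the BDDC operator with primal space $\Wt_k$ satisfies
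\[
1\le\lambda_{\min}\le\lambda_{\max}\le1+C\,e^{-c\,k^{1/(d-1)}} .
\]
\end{theorem}

We first bound $\gamma$ by the local quantities $\epsilon_{z,k}$. This step needs neither (A1) nor (A2).

\begin{lemma}\label{lem:global}
Suppose that $\epsilon_k=\max_z\epsilon_{z,k}$ is finite. For the scaling \eqref{eq:E} and the primal space $\Wt_k$ we have $\gamma\le4^d\epsilon_k$, and hence $\kappa\le1+16^d\epsilon_k^2$.
\end{lemma}

\begin{proof}
Let $u\in\Wt_k$ and $\phi\in\Wh$. The difference $Eu-E_Du$ is an interior function, and $Q_z$ is symmetric. Therefore
\[
\ip{P_Du}\phi=\ip{u-Eu}\phi=\sum_z\ip{(I-Q_z)\Theta_zu}\phi=\sum_z\ip{\Theta_zu}{\phi-Q_z\phi}.
\]
The function $\phi-Q_z\phi$ belongs to $\mathcal H_z$. Write it as $\psi_z+y_z$ with $\psi_z\in\mathcal P_z$ and $y_z\in Y_z$. Since $Q_z\phi$ is supported in $B_z^+$, the three summands of $\phi=Q_z\phi+\psi_z+y_z$ are mutually orthogonal for $\ip\cdot\cdot_{B_z^+}$. In particular, $|y_z|_{B_z^+}\le|\phi|_{B_z^+}$.

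By \eqref{eq:split},
\[
\ip{\Theta_zu}{\psi_z}=\ip{\Theta_zOu}{\psi_z}+\sum_{i,j}\ip{\Theta_zm^{ij}(u)}{\psi_z}=0 .
\]
Indeed, the first term vanishes because $\Theta_zOu\in V_z$, and the others vanish by \eqref{eq:constraints}. The definition of $Y_z$, the Cauchy--Schwarz inequality and the bound on the overlap now give
\[
\ip{P_Du}\phi=\sum_z\ip{\Theta_zu}{y_z}\le\epsilon_k\sum_z|u|_{B_z^+}|\phi|_{B_z^+}\le4^d\epsilon_k\,|u|\,|\phi| .
\]
The conclusion follows from Lemma~\ref{lem:spectrum}.
\end{proof}

It remains to estimate $\epsilon_{z,k}$. From now on we assume (A1) and (A2), and fix $z$. The next lemma bounds the dual norm by the energy in the inner box $B_z$.

\begin{lemma}\label{lem:dual}
There is a subspace of $\mathcal H_z$ of codimension $\lesssim1$ on which $|\phi|_{z,*}\lesssim|\phi|_{B_z}$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:product}
|\Theta_zu|^2\lesssim|u|_{B_z}^2+H^{-2}\|u\|_{B_z}^2\qquad\forall u\in W .
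\end{equation}
Only elements and faces that meet $B_z(H)$ contribute to the left-hand side, and they lie in $B_z(5H/4)$. The volume terms are bounded by \eqref{eq:i1}.

On a membrane $\Gamma_{ij}$, put $r=u_{i,i}-u_{i,j}$. We must estimate
\[
g=I^i(\theta_zu_{i,i})-I^j(\theta_zu_{i,j}).
\]
In case (a) of (A2), $g=I^i(\theta_zr)$, and \eqref{eq:i2} applies. In case (b), write
\[
g=\theta_zr+\big(I^i(\theta_zu_{i,i})-\theta_zu_{i,i}\big)-\big(I^j(\theta_zu_{i,j})-\theta_zu_{i,j}\big).
\]
Apply the first inequality of \eqref{eq:i3} to both brackets, insert $u_{i,j}=u_{i,i}-r$, and use that overlapping faces have comparable diameters. With the second inequality of \eqref{eq:i3}, we obtain
\[
\|g\|^2_{L^2(\Gamma_{ij})}\lesssim\|r\|^2_{L^2(\Gamma_{ij}\cap B_z)}+H^{-2}\sum_eh_e\|u_{i,i}\|^2_{L^2(T_e)} .
\]
Here $e\subset\Gamma_{ij}$ runs over the faces of the mesh of $\Omega_i$ that meet $B_z(5H/4)$, and $T_e\subset B_z$ is the element of $\Omega_i$ with face $e$. Since $C_{ij}h_e\le\Lambda\tau\sigma_i$, this proves \eqref{eq:product}.

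By \eqref{eq:product} and Lemma~\ref{lem:poincare}, with $\omega=B_z$ and $\eta=H/2$, there is a subspace $X\subset W$ of codimension $s\lesssim1$ on which $|\Theta_zu|\lesssim|u|_{B_z^+}$. Choose a basis $\zeta_1,\dots,\zeta_s$ of a complement of $X$. Subtract from each $\zeta_l$ a best approximation from $X$ in the seminorm $|\cdot|_{B_z^+}$. Every $u\in W$ can then be written as $u=u'+\sum_la_l\zeta_l$, with $u'\in X$ and $|u'|_{B_z^+}\le|u|_{B_z^+}$.

If $\phi\in\mathcal H_z$ satisfies the $s$ conditions $\ip{\Theta_z\zeta_l}\phi=0$, then
\[
\ip{\Theta_zu}\phi=\ip{\Theta_zu'}\phi_{B_z}\le|\Theta_zu'|\,|\phi|_{B_z}\lesssim|u|_{B_z^+}|\phi|_{B_z}.\qedhere
\]
\end{proof}

The last ingredient is a decay estimate across a thin layer. It is uniform in the membrane coupling because the cut-off function is the same on both sides of each membrane.

\begin{lemma}\label{lem:layer}
There is a constant $\vartheta\in(0,1)$, with the same dependencies as in Theorem~\ref{thm:main}, such that the following holds. If $t\ge H$, $\eta>0$ and $t+5\eta\le2H$, then
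\[
|\phi|^2_{B_z(t)}\le\vartheta\,|\phi|^2_{B_z(t+5\eta)}
\]
on a subspace of $\mathcal H_z$ of codimension $\lesssim(H/\eta)^{d-1}$.
\end{lemma}

\begin{proof}
Introduce the nested layers
\begin{align*}
\Sigma&=\{x:\ t+2\eta\le|x-z|_\infty\le t+3\eta\},\\
\omega&=\{x:\ t+\eta\le|x-z|_\infty\le t+4\eta\},\\
A&=B_z(t+5\eta)\setminus B_z(t).
\end{align*}
Then $\omega^\eta\subset A$ and $\operatorname{vol}(A)\lesssim\eta H^{d-1}$. Call an element \emph{large} if its diameter exceeds $\eta$, and \emph{small} otherwise. A small element that meets $\Sigma$ lies in $\omega$.

\emph{Step 1: the subspace.} Shrink a large element that meets $\Sigma$ toward one of its points in $\Sigma$, until its diameter is $\eta$. The resulting simplex lies in $\omega$ and has volume $\gtrsim\eta^d$. Hence the number of large elements that meet $\Sigma$ is $\lesssim(H/\eta)^{d-1}$.

For every $i$, we require $\phi_i$ to vanish on all large elements of $\Omega_i$ that meet $\Sigma$. We also require $\phi$ to lie in the subspace given by Lemma~\ref{lem:poincare} for $\omega$ and $\eta$. These are $\lesssim(H/\eta)^{d-1}$ linear conditions, and they imply
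\begin{equation}\label{eq:layerP}
\|\phi\|_\omega\lesssim\eta\,|\phi|_A .
\end{equation}

\emph{Step 2: the test function.} Let $\chi$ equal one inside the layer $\Sigma$, zero outside it, and an affine function of $|x-z|_\infty$ on $\Sigma$. Define $v\in V$ by $v_i=I^i(\chi\phi_i)$. On an element that does not meet $\Sigma$, $\chi$ is constant and $v_i=\chi\phi_i$. On a large element that meets $\Sigma$, $v_i=\phi_i=0$. So $v_i$ differs from $\chi\phi_i$ only on small elements that meet $\Sigma$, and these lie in $\omega$. It follows that $v=\phi$ in $B_z(t+\eta)$, and that $v=0$ where $|x-z|_\infty>t+4\eta$. In particular, $v\in V_z$.

We claim that
\begin{equation}\label{eq:layerV}
|v|_\omega^2\lesssim|\phi|_\omega^2+\eta^{-2}\|\phi\|_\omega^2 .
\end{equation}
For the volume terms, apply \eqref{eq:i1} on the small elements that meet $\Sigma$.

Consider a matching membrane $\Gamma_{ij}$. There $v_i-v_j=I^i(\chi(\phi_i-\phi_j))$. This equals $\chi(\phi_i-\phi_j)$ except on faces of small elements that meet $\Sigma$. Such faces lie in $\omega$, and \eqref{eq:i2} applies to them.

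On a nonmatching membrane, write
\[
v_i-v_j=\chi(\phi_i-\phi_j)+(v_i-\chi\phi_i)-(v_j-\chi\phi_j).
\]
The function $v_i-\chi\phi_i$ can be nonzero only on faces $e$ of elements $T_e\subset\omega$. On these faces, \eqref{eq:i3} and (A2)(b) give
\[
C_{ij}\|v_i-\chi\phi_i\|^2_{L^2(e)}\lesssim\tau\sigma_i\,\eta^{-2}\|\phi_i\|^2_{L^2(T_e)} .
\]
The same holds with $j$ in place of $i$. This proves \eqref{eq:layerV}.

\emph{Step 3: hole-filling.} Since $\phi\in\mathcal H_z$ and $v\in V_z$,
\[
0=\ip\phi v=|\phi|^2_{B_z(t+\eta)}+\ip\phi v_\omega .
\]
By \eqref{eq:layerP} and \eqref{eq:layerV}, there is a constant $C_1\lesssim1$ such that
\[
|\phi|^2_{B_z(t)}\le|\phi|_\omega|v|_\omega\le C_1|\phi|_A^2=C_1\big(|\phi|^2_{B_z(t+5\eta)}-|\phi|^2_{B_z(t)}\big).
\]
The lemma follows with $\vartheta=C_1/(1+C_1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $L\ge1$ be an integer and put $\eta=H/(10L)$. On $\mathcal H_z$, consider the forms
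\[
q_l(\phi)=|\phi|^2_{B_z(3H/2+5l\eta)},\qquad l=0,\dots,L .
\]
By Lemma~\ref{lem:layer}, they satisfy the hypotheses of Lemma~\ref{lem:det} with $p\lesssim L^{d-1}$. Hence $|\phi|_{B_z}^2\le\vartheta^{L/2}|\phi|^2_{B_z^+}$ on a subspace of codimension less than $2p$. Intersect it with the subspace of Lemma~\ref{lem:dual}. We obtain a subspace of codimension at most $k_0L^{d-1}$, with $k_0\lesssim1$, on which
\[
|\phi|^2_{z,*}\lesssim\vartheta^{L/2}|\phi|^2_{B_z^+}.
\]
Given $k\ge k_0$, choose $L=\lfloor(k/k_0)^{1/(d-1)}\rfloor\ge\frac12(k/k_0)^{1/(d-1)}$. Then \eqref{eq:eps} gives
\[
\epsilon_{z,k}^2\lesssim e^{-c\,k^{1/(d-1)}},\qquad c=\tfrac14\,k_0^{-1/(d-1)}\log(1/\vartheta),
\]
for every $z$. Lemmas~\ref{lem:global} and \ref{lem:spectrum} complete the proof.
\end{proof}

\begin{remark}
For $0<\varepsilon\le1/2$, a value $k\lesssim\log^{d-1}(1/\varepsilon)$ places the spectrum in $[1,1+\varepsilon]$. Then $|u-M^{-1}\widehat Su|\le\varepsilon|u|$ for all $u\in\Wh$. The constants of Theorem~\ref{thm:main} are not needed to choose $k$: by Lemma~\ref{lem:global}, it suffices to increase $k$ until the computed values satisfy $16^d\epsilon_k^2\le\varepsilon$. Further primal constraints, such as the vertex constraints of \cite{huynh}, can be added, since they do not increase $\gamma$.
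\end{remark}

\section{Lower bounds}\label{sec:lower}

In this section the tissue is a strand of cubic cells,
\[
\Omega_i=(0,H)^{d-1}\times(iH,(i+1)H),\qquad i=0,\dots,N,\quad N\ge2,
\]
with $\sigma_i=\sigma$ and $C_{ij}=C_m$. All interfaces are membranes, and the meshes are matching, shape regular and quasi-uniform. The primal space $\Wt$ is defined by \emph{arbitrary} linear constraints, at most $k$ in total.

On the strand, $\lambda_{\min}=1$ for every scaling. To see this, let $n_\Gamma$ be the number of interface unknowns of $V$. The space $W(\Gamma')$ has dimension $2n_\Gamma$, and at least $N\ge2$ independent constraints are needed to reduce its functions of zero energy to the constants. Modulo constants, $\dim\Wt\le2n_\Gamma-3<2\dim\Wh$. Lemma~\ref{lem:spectrum} now gives $\kappa=\|E_D\|^2=1+\gamma^2$.

For $g\in V_1|_{\Gamma_{01}}$, let $u^g\in W(\Gamma')$ have the component $u_{0,1}=g$ and all other components zero. Then
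\begin{equation}\label{eq:ug}
|u^g|^2=\frac{C_m}2\|g\|^2_{L^2(\Gamma_{01})},\qquad
\ip{u^g}\phi=\frac{C_m}2\int_{\Gamma_{01}}g\,(\phi_1-\phi_0)\,ds\quad\forall\phi\in V .
\end{equation}

\subsection{Optimality of the exponent}

A scaling has \emph{range} $\varrho H$ if the values of $E_Du$ at each interface point are linear functions of the interface values of $u$ within $|\cdot|_\infty$-distance $\varrho H$ of that point. The $\rho$-scaling has range zero, and the scaling \eqref{eq:E} has range $3H$.

\begin{theorem}\label{thm:lower}
Let $\varrho\ge0$, $N=\lfloor\varrho\rfloor+2$ and $\tau\sigma=C_mH$. There is a constant $C'$, depending only on $d$ and $\varrho$, with the following property. For every $k\ge1$ and all sufficiently small $h/H$, depending on $k$, every BDDC method on the strand with at most $k$ constraints and a scaling of range $\varrho H$ satisfies
\[
\kappa\ge1+\tfrac18\,e^{-C'k^{1/(d-1)}} .
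\]
\end{theorem}

\begin{proof}
After rescaling, $H=\tau\sigma=C_m=1$. Let $n=\lfloor k^{1/(d-1)}\rfloor+1$, so that $n^{d-1}>k$ and $n\le2k^{1/(d-1)}$. For $\xi\in\{1,\dots,n\}^{d-1}$, put $\nu=\pi|\xi|$ and
\[
\phi^\xi(x)=f(x_d)\prod_{l=1}^{d-1}\sqrt2\cos(\pi\xi_lx_l).
\]
Here $f=\cosh(\nu x_d)$ on $(0,1)$ and $f''=\nu^2f$ on each interval $(i,i+1)$. At $i=1,\dots,N$, the derivative $f'$ is continuous and $f(i^+)-f(i^-)=f'(i)$. Integration by parts gives
\begin{equation}\label{eq:top}
d_h(\phi^\xi,v)=\int_{\{x_d=N+1\}}\partial_d\phi^\xi\;v_N\,ds
\end{equation}
for every piecewise $H^1$ function $v$.

Both $f$ and $f'$ are nonnegative. The quantity $f+f'/\nu$ starts at one and is multiplied by $e^\nu$ across a cell, and by at most $1+\nu\le e^\nu$ across a membrane. By \eqref{eq:top},
\[
|\phi^\xi|^2=f(N+1)f'(N+1)\le\nu e^{(4N+2)\nu}\le e^{(4N+3)\nu}.
\]
The jump of $\phi^\xi$ on $\Gamma_{01}$ has $L^2$ norm $\nu\sinh\nu\ge1$. The functions $\phi^\xi$ are orthogonal in energy, and their jumps are orthogonal in $L^2(\Gamma_{01})$. On their span $X$, we therefore have
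\[
\|\phi_1-\phi_0\|_{L^2(\Gamma_{01})}\ge\delta|\phi|,\qquad\delta^2=e^{-C'k^{1/(d-1)}},\quad C'=2\pi\sqrt{d-1}\,(4N+3).
\]

For $\phi\in X$, let $\phi^h\in V$ be its Ritz projection with respect to $d_h$, and let $g=\phi^h_1-\phi^h_0$ on $\Gamma_{01}$. The space $X$ is finite dimensional and consists of piecewise smooth functions. For small $h$ we thus have $|\phi-\phi^h|\le\delta|\phi|/2$ on all of $X$, and consequently
\[
\|g\|_{L^2(\Gamma_{01})}\ge\tfrac12\delta|\phi|\ge\tfrac12\delta|\phi^h| .
\]
The map $\phi\mapsto u^g$ is linear and $\dim X>k$. We can therefore choose $\phi\ne0$ such that $u^g\in\Wt$.

The last membrane is at distance $N-1>\varrho$ from $\Gamma_{01}$. So $E_Du^g$ vanishes on it and, being discrete harmonic, vanishes in $\Omega_N$. By \eqref{eq:top}, $\ip{E_Du^g}{\phi^h}=d_h(\phi,E_Du^g)=0$. Using \eqref{eq:ug}, we conclude that
\[
\gamma^2\ge\frac{\ip{u^g}{\phi^h}^2}{|u^g|^2\,|\phi^h|^2}=\frac{\|g\|^2_{L^2(\Gamma_{01})}}{2|\phi^h|^2}\ge\frac{\delta^2}8 .\qedhere
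\]
\end{proof}

The strand satisfies (A1) and (A2), and it meets a bounded number of patches. Theorems~\ref{thm:main} and \ref{thm:lower} thus show that the number of constraints per patch needed to guarantee $\kappa\le1+\varepsilon$ uniformly in $h$, with a scaling of range $3H$, is of exact order $\log^{d-1}(1/\varepsilon)$ as $\varepsilon\to0$.

\subsection{Dependence of the $\rho$-scaling on the time step}

For equal conductivities, the $\rho$-scaling of \cite{huynh,goebel} is $(E_Du)_j=\frac12(u_{j,j}+u_{i,j})$ on $\Gamma_{ij}$. In \cite{huynh}, the first factor of \eqref{eq:old} is regarded as a limitation of the proof. It is in fact a property of this scaling, and no fixed number of constraints removes it.

\begin{proposition}\label{prop:rho}
On the strand, with the $\rho$-scaling and at most $k$ constraints, we have
\[
\kappa\ge c_k\,\frac{\tau\sigma}{C_mh}
\]
for all sufficiently small $h/H$. The constant $c_k>0$ depends only on $k$, $d$ and the mesh regularity.
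\end{proposition}

\begin{proof}
Choose $k+1$ nodes of $\Gamma_{01}$ whose hat functions are supported within distance $R=C_kh$ of the center of $\Gamma_{01}$. Some nonzero linear combination $g$ of these hat functions satisfies $u^g\in\Wt$. The component $v=(E_Du^g)_1$ has trace $g/2$ on $\Gamma_{01}$.

For small $h$, the half ball of radius $2R$ about the center lies in $\Omega_1$, and $v$ vanishes on the part of its flat boundary outside radius $R$. The trace and Friedrichs inequalities, scaled to this half ball, give $\|g\|^2_{L^2(\Gamma_{01})}\le CR\,|v|^2_{H^1(\Omega_1)}$. By \eqref{eq:ug},
\[
\kappa\ge\frac{|E_Du^g|^2}{|u^g|^2}\ge\frac{2\tau\sigma|v|^2_{H^1(\Omega_1)}}{C_m\|g\|^2_{L^2(\Gamma_{01})}}\ge\frac{2\tau\sigma}{CC_kC_mh}.\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:concl}

Under (A1) and (A2), a patchwise scaling and $\mathcal O(k)$ adaptive constraints per patch give a BDDC preconditioner for the cell-by-cell model with $\kappa-1\le C\exp(-c\,k^{1/(d-1)})$ for $k\ge k_0$. The estimate is uniform in the mesh size, the time step, the coefficients and the width of the extracellular clefts. Its exponent is optimal for scalings of range $\mathcal O(H)$.

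The results are theoretical. We have not evaluated the constants numerically, and computations are needed to decide when the saving in iterations outweighs the cost of the patch solves and of the larger coarse problem. Anisotropic elements in the clefts, and nonmatching meshes that violate (A2)(b), are not covered by the a priori estimate, although the computable bound of Lemma~\ref{lem:global} remains valid for them.

\end{document}
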